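# Minimax limits for Weibull, log-logistic and log-normal regression under label shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A source population $\mathcal P$ supplies $n_1$ right-censored event times with covariates, a target population $\mathcal Q$ supplies $n_2$ covariate vectors, and the two are related by label shift. Zong, Ma and Van Keilegom (2025) estimate a parametric survival model for $\mathcal Q$ at the rate $\min(n_1,n_2)^{-1/2}$. We study how far this rate can be improved. We assume a bounded covariate density on a cube, a bounded shift, an uncensored fraction bounded away from zero, and a signal-to-noise ratio between $1$ and $K$. In the Weibull and log-logistic models, the minimax error for the target conditional survival function is of order
$$n_1^{-1/2}\{1+K/(n_1+n_2)\}^{1/2},$$
provided this quantity is below a fixed negative power of $\log n_1$. Thus the target sample can be dispensed with when $K$ is bounded, and highly predictive covariates make the problem harder. In the log-normal model the leading factor becomes $\min(n_1,n_2)^{-1/2}$, and under the same proviso our bounds agree up to a logarithmic factor. When $K/(n_1+n_2)\to\infty$ and only the intercept is unknown, we also find the exact local minimax constant near a population with uniform covariates and no shift, under growth conditions on the sample sizes. A pairwise conditional likelihood attains it.

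## 1 Introduction

A survival model is often needed for a population whose outcomes have not been recorded. Follow-up data must then be borrowed from another population. Label shift is one assumption that permits this. It lets the distribution of the event time $T$ change between the source $\mathcal P$ and the target $\mathcal Q$, but keeps the distribution of the covariate $\mathbf Z$ given $T$ fixed.

Zong, Ma and Van Keilegom (2025) brought this assumption into survival analysis. They model $T$ given $\mathbf Z$ parametrically in $\mathcal Q$, insert nonparametric estimates of two marginal distributions into the likelihood, and maximize the result. Their rate is $n_0^{-1/2}$ with $n_0=\min(n_1,n_2)$, and they explain it by the need for both samples. They also assume that $T$ has compact support, and regard this as mainly a technical device. Two questions follow. Is every estimator limited by the smaller sample? Does a wide range of event times have a statistical cost?

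We study these questions for the Weibull, log-logistic and log-normal models, which include all the regression models in their simulations. Each has the form $\log T=\mu+\boldsymbol\beta^{\rm T}\mathbf Z+\sigma\varepsilon$. We suppose that $1\le\|\boldsymbol\beta\|/\sigma\le K$, so that $K$ bounds the spread of $\log T$ in units of the noise. We further require a bounded covariate density on a cube, a bounded shift and a nonvanishing uncensored fraction. With $n=n_1+n_2$, the effective sample size turns out to be
$$
N=\begin{cases}n_1\min(1,n/K)&\text{(Weibull, log-logistic)},\\ n_0\min(1,n/K)&\text{(log-normal)}.\end{cases}\tag{1.1}
$$
We construct an estimator of the conditional survival function with error $O(N^{-1/2})$. We show that this order is optimal once $N$ exceeds a fixed power of $\log n_1$, apart from a logarithmic factor in the log-normal model with $n_2<n_1$.

The smaller sample is therefore a true limit only for the log-normal model. The range of the event times matters in all three models. If $K$ is unrestricted, no estimator converges uniformly at a polynomial rate in $n_1$.

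The reason is that the usable information lies in pairs of subjects whose covariates could plausibly be exchanged. Only a fraction of order $1/K$ of all pairs qualify. For $K/n\to\infty$, we construct a random label shift under which a single subject carries no information about $\mu$, and a pair carries essentially only the information in the exchange. This gives the lower bound on the rate. When $(\boldsymbol\beta,\sigma)$ is known, it also gives the exact minimax constant for $\mu$ near a population with uniform covariates and no shift.

Section 2 discusses earlier work. Section 3 defines the model and the estimator and states the results. Section 4 describes what remains open. All longer proofs are in the appendices.

## 2 Literature Review

Lipton et al. (2018) correct label shift in classification through a confusion matrix, and Maity et al. (2022) give minimax rates for nonparametric classification. For continuous responses, Lee et al. (2025) and Liu et al. (2026) develop root-$n$ inference for target parameters. For censored responses, the closest work is Zong et al. (2025). Without censoring, their criterion has the form of the pseudo-likelihood of Tang et al. (2003). Jin et al. (2026) extend the plug-in approach to semiparametric competing risks models, with rates again expressed through $n_0$. Both survival papers treat a fixed population. Song (2026) obtains nonstandard minimax rates in a parametric selection model, where the difficulty comes from weak selection and persists when the covariate density is known.

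The conditioning argument behind our estimator is classical. Kalbfleisch (1978) removes nuisance functions by conditioning on order statistics, and Liang and Qin (2000) apply the idea to pairs. Our source–target pairs give the likelihood of a one-to-one matched design, which is also the ranking form of noise-contrastive estimation (Ma and Collins, 2018). For a fixed population, Liang and Qin (2000) and Chen (2001) show that identifiable parameters can be estimated at the root-$n$ rate from a response-biased sample alone. Our upper bound adds uniformity in both sample sizes and in the signal strength.

Our main contribution is the lower bounds. Robins and Ritov (1997) show that rough nuisance functions can prevent uniform estimation of a scalar parameter. Robins et al. (2009), following Birgé and Massart (1995), prove minimax bounds by perturbing two nuisance functions in a correlated way. Shen et al. (2020) combine moment matching with the sparsity of clusters in a random design. Lindsay (1983) studies the efficiency of the conditional score when nuisance parameters vary randomly over independent strata. We use all of these ideas. Our model has no strata, since the error density connects every covariate value to every event time. The new step is to prescribe the mixed moments of the two nuisance functions so that the score of each pair is essentially its conditional score. We know of no published minimax lower bound for the model of Zong et al. (2025).

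## 3 Methodology

Write $Y=\log T$. In population $\mathcal Q$,
$$Y=\mu+\boldsymbol\beta^{\rm T}\mathbf Z+\sigma\varepsilon,$$
where $\varepsilon$ is independent of $\mathbf Z$ and has a known density $g=e^{\ell}$. We consider
$$\ell(u)=u-e^u,\qquad \ell(u)=u-2\log(1+e^u),\qquad \ell(u)=-\tfrac12u^2-\tfrac12\log(2\pi).$$
The first choice covers the proportional hazards and accelerated hazards models with Weibull baseline. The second is the log-logistic proportional odds model, and the third is the log-normal accelerated failure time model.

In each case $\ell$ is concave and real analytic. The function $\Psi=1+\max\ell-\ell$ satisfies, for a constant $c_0$,
$$|u|\le c_0\Psi(u),\qquad |\ell^{(j)}(u)|\le c_0\Psi(u)\quad(1\le j\le7).\tag{3.1}$$
Hence $\Psi(u+a)\le e^{c_0|a|}\Psi(u)$, and $e^{-c\Psi}$ is integrable for every $c>0$.

For $\boldsymbol\theta=(\mu,\boldsymbol\beta,\sigma)$, let $e_{\boldsymbol\theta}(y,\mathbf z)=(y-\mu-\boldsymbol\beta^{\rm T}\mathbf z)/\sigma$, and let $S_{\boldsymbol\theta}(t,\mathbf z)$ be the conditional survival function in $\mathcal Q$. The true parameter is $\boldsymbol\theta_0$. From $\mathcal P$ we observe $n_1\ge1$ independent copies of $(X,\Delta,\mathbf Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. From $\mathcal Q$ we independently observe $n_2\ge0$ copies of $\mathbf Z$. The law of $\mathbf Z$ given $T$ is common to both populations. We write $w(y)=p_T(e^y)/q_T(e^y)$ for the ratio of the source and target densities of $T$.

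For $K\ge1$ and $M>1$, let $\mathcal M(K,M)$ be the class defined by the following conditions.

- **A1.** $1\le\|\boldsymbol\beta\|/\sigma\le K$.
- **A2.** In $\mathcal Q$, the covariate has a density $q_{\mathbf Z}\le M$ on $[0,1]^d$.
- **A3.** $1/M\le w\le M$.
- **A4.** In $\mathcal P$, the censoring time $C\in(0,\infty]$ is independent of $(T,\mathbf Z)$, and $\mathrm{pr}(\Delta=1)\ge1/M$.

The minimax risk is
$$\mathcal R=\inf_{\widehat S}\sup_{\mathcal M(K,M)}E\|\widehat S-S_{\boldsymbol\theta_0}\|_\infty,$$
where the norm is the supremum over $t>0$ and $\mathbf z\in[0,1]^d$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(g,d,M)$.

We first describe the estimator. A *mixed pair* consists of an uncensored source subject $(y,\mathbf z)$ and a target subject $\mathbf z'$. A *source pair* consists of two uncensored source subjects $(y,\mathbf z)$ and $(y',\mathbf z')$. For the two types respectively, put
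$$
\Lambda_{\boldsymbol\theta}=\log\frac{g\{e_{\boldsymbol\theta}(y,\mathbf z)\}}{g\{e_{\boldsymbol\theta}(y,\mathbf z')\}},\qquad
\Lambda_{\boldsymbol\theta}=\log\frac{g\{e_{\boldsymbol\theta}(y,\mathbf z)\}\,g\{e_{\boldsymbol\theta}(y',\mathbf z')\}}{g\{e_{\boldsymbol\theta}(y,\mathbf z')\}\,g\{e_{\boldsymbol\theta}(y',\mathbf z)\}}.\tag{3.2}
$$

**Lemma 3.1.** *Given the event times in a pair and the unordered set $\{\mathbf z,\mathbf z'\}$, each of the two assignments of covariates has probability $1/(1+e^{-\Lambda_{\boldsymbol\theta_0}})$, with $\Lambda_{\boldsymbol\theta_0}$ evaluated at that assignment.*

*Proof.* On $\{\Delta=1\}$, the source subdensity of $(Y,\mathbf Z)$ is
$$w(y)\,\mathrm{pr}(C\ge e^y)\,q_{\mathbf Z}(\mathbf z)\,\sigma_0^{-1}g\{e_{\boldsymbol\theta_0}(y,\mathbf z)\}.\tag{3.3}$$
In the joint subdensity of a pair, exchanging $\mathbf z$ and $\mathbf z'$ changes only the factors involving $g$. ∎

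Let $\widetilde{\boldsymbol\theta}$ be the least squares fit to the uncensored subjects among the first $\lfloor n_1/2\rfloor$ source observations. Here $\widetilde\sigma^2$ is the residual sum of squares divided by $\lfloor n_1/2\rfloor$. From the remaining observations, form all mixed pairs if $n_2\ge n_1$ or the model is log-normal, and all source pairs otherwise.

For a constant $R$, let $W$ indicate that every residual in (3.2), evaluated at $\widetilde{\boldsymbol\theta}$, lies in $[-R,R]$. This indicator is unchanged by the exchange of covariates. Define $\widehat{\boldsymbol\theta}$ as a minimizer of
$$U(\boldsymbol\theta)=\sum_{\text{pairs}}W\log(1+e^{-\Lambda_{\boldsymbol\theta}})\tag{3.4}$$
over
$$\mathcal B_R(\widetilde{\boldsymbol\theta})=\{\boldsymbol\theta:R^{-1}\le\sigma/\widetilde\sigma\le R,\ |\mu-\widetilde\mu|+\|\boldsymbol\beta-\widetilde{\boldsymbol\beta}\|_1\le R\widetilde\sigma\}.$$
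If the least squares fit is degenerate, $\widehat{\boldsymbol\theta}$ is arbitrary.

**Theorem 3.1 (Upper bound).** *There is a constant $R=R(g,d,M)$ such that, for all $n_1$, $n_2$ and $K$, with $N$ as in (1.1),*
$$\sup_{\mathcal M(K,M)}E\|S_{\widehat{\boldsymbol\theta}}-S_{\boldsymbol\theta_0}\|_\infty\lesssim N^{-1/2}.$$

**Remark 3.1.** The estimator does not require knowledge of $K$. The proof, in Appendix A, does not use the lower bound in A3. The source therefore need not cover the support of the target event times.

For the converse, put $N_j=n_j\min(1,n/K)$ for $j=1,2$, and $\lambda=\log(e+n_1)$.

**Theorem 3.2 (Lower bounds).** *The following hold for every $M>1$, even if the class is restricted to populations without censoring.*

*(a) In all three models, $\mathcal R\gtrsim\min(N_1^{-1/2},\lambda^{-21})$. If $K\le n$, the second term can be omitted.*

*(b) In the log-normal model, also*
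$$\mathcal R\gtrsim\min\left\{\frac{N_2^{-1/2}}{\min(K,\lambda^{1/2})^{3/2}},\ \lambda^{-1/2}\right\}.$$

The proof is in Appendices B and C. Together with Theorem 3.1, it gives the following.

**Corollary 3.1.** *Suppose that $N\ge\lambda^{42}$. Then $\mathcal R\asymp N^{-1/2}$ in the Weibull and log-logistic models, and in the log-normal model with $n_2\ge n_1$. In the remaining log-normal case, $\min(K,\lambda^{1/2})^{-3/2}N^{-1/2}\lesssim\mathcal R\lesssim N^{-1/2}$.*

**Remark 3.2.** Let $K$ be bounded. In the log-normal model the rate $n_0^{-1/2}$ is then optimal as soon as $n_2\ge\lambda$. In the other two models the optimal rate is $n_1^{-1/2}$, even when $n_2=0$.

Now let $K\ge n$ and $n_2\ge n_1$. Under the condition of Corollary 3.1, the rate in all three models is $\{K/(n_1n_2)\}^{1/2}$. Enlarging either sample then improves the rate.

Finally, letting $K\to\infty$ in Theorem 3.2(a) gives $\sup_K\mathcal R\gtrsim\lambda^{-21}$ for every $n_2$.

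We next identify the constant when $K/n\to\infty$. Let $u$ and $u'$ denote the true residuals of the source subjects in a pair, and let $x=\boldsymbol\beta^{\rm T}(\mathbf z'-\mathbf z)/\sigma$. For $\sigma=1$, the conditional scores for $\mu$ from Lemma 3.1 are
$$
\psi_1=\frac{\ell'(u-x)-\ell'(u)}{1+g(u)/g(u-x)},\qquad
\psi_2=\frac{\ell'(u-x)+\ell'(u'+x)-\ell'(u)-\ell'(u')}{1+g(u)g(u')/\{g(u-x)g(u'+x)\}}
$$
for mixed and source pairs. Define
$$
I_1=\iint\psi_1^2\,g(u)\,du\,dx,\qquad I_2=\iiint\psi_2^2\,g(u)g(u')\,du\,du'\,dx,
$$
$$
J=\frac1K\left\{n_1n_2I_1+\binom{n_1}{2}I_2\right\}.
$$
The integrals are finite by (3.1) and the inequality $(1+e^\Lambda)^{-2}\le e^{-\Lambda/2}$. We always have $I_1>0$. We have $I_2=0$ exactly when $\ell'$ is affine, that is, in the log-normal model.

Let $\mathcal M_0(K,M)$ be the subclass of $\mathcal M(K,M)$ with $\boldsymbol\beta=(K,0,\dots,0)^{\rm T}$, $\sigma=1$ and $|\mu|\le1$. As $M\downarrow1$, it shrinks to the populations with uniform covariates, no shift and no censoring. In this subclass, let $\widehat\mu_R$ minimize (3.4) over $|\mu|\le2$, using all pairs of both types, with $W$ computed at $\mu=0$.

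**Theorem 3.3 (Exact constant).** *Let $K/n\to\infty$ and $N_1/\lambda^{42}\to\infty$. In the log-normal model, assume also that $\liminf n_2/n>0$.*

*(a) For every $M>1$ and $A>0$,*
$$\liminf\ \inf_{\widehat\mu}\sup_{\mathcal M_0(K,M)}E\min\{J(\widehat\mu-\mu_0)^2,A\}\ge\frac1{1+4\pi^2/A}.$$

*(b) For every $\epsilon>0$, there are $R$ and $M>1$ such that, for every $A>0$,*
$$\limsup\ \sup_{\mathcal M_0(K,M)}E\min\{J(\widehat\mu_R-\mu_0)^2,A\}\le1+\epsilon.$$

**Remark 3.3.** Letting $A\to\infty$ and $\epsilon\to0$ shows that $1/J$ is the local asymptotic minimax variance. In this regime, groups of three or more subjects add nothing to first order. The proof is in Appendix D.

Finally, we compare with the approximate log-likelihood of Zong et al. (2025). Without censoring it equals
$$\mathcal L_n(\boldsymbol\theta)=\frac1{n_1}\sum_{i=1}^{n_1}\left[\ell\{e_{\boldsymbol\theta}(Y_i,\mathbf Z_i)\}-\log\left(\frac1{n_2}\sum_{j=1}^{n_2}g\{e_{\boldsymbol\theta}(Y_i,\mathbf Z_j')\}\right)\right],$$
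where the $\mathbf Z_j'$ form the target sample.

**Proposition 3.1.** *Consider the population in $\mathcal M_0(K,M)$ with $\mu_0=0$, uniform covariates, no shift and no censoring. Let $n_2\ge1$ and $K/n_2\to\infty$. There is $c>0$ such that, with probability tending to one, $\mathcal L_n$ has no stationary point in $\boldsymbol\theta$ with $\|S_{\boldsymbol\theta}-S_{\boldsymbol\theta_0}\|_\infty\le c$.*

The proof is in Appendix E. For example, take $n_1=n_2$ and $K=n^{3/2}$. No root of the approximate score equation is consistent, whereas $\widehat{\boldsymbol\theta}$ attains the minimax rate $n^{-1/4}$.

## 4 Discussion

Under A1–A4, the value of the two samples depends on the error distribution and on the strength of the covariate effect. The dependence on $K$ concerns uniform performance, and it does not contradict limit theorems for a fixed population. Indeed, the constant in Theorem 3.1 is free of $K$, so the loss disappears if $n\to\infty$ with $K$ fixed.

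Several questions remain open. The exponent $21$ has not been optimized, and we have not determined the risk in general when $N$ is below a power of $\log n_1$. A logarithmic gap remains in the log-normal model when $n_2<n_1$. The exact constant is proved only for the intercept, and only for $K/n\to\infty$. Discrete covariates and effects tending to zero lie outside our class. Finally, the least favourable nuisance functions vary on the scale of the noise, so smoothness on a coarser scale may allow faster rates.

## Appendix A. Proof of Theorem 3.1

The loss is at most one, so we may assume $N\ge4$. Put $e_0=e_{\boldsymbol\theta_0}$ and $k=\|\boldsymbol\beta_0\|/\sigma_0\in[1,K]$. Parametrize $\boldsymbol\theta$ by $h=(s,a,\mathbf b)$, $s>-1$, through
$$e_{\boldsymbol\theta}=(1+s)e_0+a+\mathbf b^{\rm T}\mathbf z.$$
Since $(1+|u|)g(u)$ is bounded, $\|S_{\boldsymbol\theta}-S_{\boldsymbol\theta_0}\|_\infty\lesssim\|h\|$.

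**Step 1: the preliminary fit.** By (3.3), on $\{\Delta=1\}$ the vector $(\mathbf Z,e_0)$ has subdensity at most $M^2g(u)$ and total mass at least $1/M$. Let $\mathbf V=(1,\mathbf Z^{\rm T},e_0)^{\rm T}$. Under the measure $g(u)\,d\mathbf z\,du$, the slabs $\{|\mathbf x^{\rm T}\mathbf V|\le t\}$ have mass tending to zero with $t$, uniformly over unit vectors $\mathbf x$. Hence the eigenvalues of $E(\Delta\mathbf V\mathbf V^{\rm T})$ are bounded away from zero and infinity. By Chebyshev's inequality, the same holds for its empirical version outside an event of probability $O(1/n_1)$. That event adds $O(1/n_1)$ to the risk.

Outside it, the regression of $e_0$ on $(1,\mathbf Z)$ has bounded coefficients, and its residual mean square lies between the extreme eigenvalues. Thus $\widetilde{\boldsymbol\theta}\in\mathcal B_{R_0}(\boldsymbol\theta_0)$ for a constant $R_0$. We condition on such a value of $\widetilde{\boldsymbol\theta}$.

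Choose a constant $R_1$ with $\mathrm{pr}(\Delta=1,|e_0|\le R_1)\ge1/(2M)$. For a sufficiently large constant $R$, the following hold.

- The set $\mathcal B_R(\widetilde{\boldsymbol\theta})$ contains $\boldsymbol\theta_0$. Its image lies in a fixed set $\mathcal H=\{h:1/R_2\le1+s\le R_2,\ |a|\le R_2,\ \|\mathbf b\|\le R_2\}$.
- We have $W=1$ whenever all true residuals in (3.2) are at most $R_1+1$ in absolute value.
- On $\{W=1\}$, those residuals are bounded by a constant.

From now on we include pairs with a censored member and give them $W=0$. The number of pairs is then nonrandom.

**Step 2: the frequency of usable pairs.** We claim that
$$E(W)\gtrsim1/k,\qquad E(W\mid\text{either member})\lesssim1/k.\tag{A.1}$$
If $W=1$, then $|\boldsymbol\beta_0^{\rm T}(\mathbf Z-\mathbf Z')|/\sigma_0$ is bounded. This confines either covariate, given the other, to a slab of volume $O(1/k)$. The upper bound follows.

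For the lower bound, split the range of $\boldsymbol\beta_0^{\rm T}\mathbf z/\sigma_0$ into $O(k)$ intervals of length at most one. Let $p_j$ be the probability that a source subject falls in interval $j$, is uncensored and has $|e_0|\le R_1$. The target probability of that interval is at least $p_j/M$. For either type of pair, $E(W)\ge\sum_jp_j^2/M\gtrsim1/k$ by the Cauchy–Schwarz inequality.

**Step 3: curvature.** Let $\bar U$ be $U$ divided by the number of pairs. We show that
$$E\bar U(h)-E\bar U(0)\gtrsim\|h\|^2/k\qquad(h\in\mathcal H).\tag{A.2}$$
The argument covers mixed pairs in all three models, and source pairs in the Weibull and log-logistic models.

By Lemma 3.1, the left side is the expectation of $W$ times the Kullback–Leibler divergence between Bernoulli laws with logits $\Lambda_0$ and $\Lambda_h$. These logits are bounded on $\{W=1\}$. It therefore suffices to prove
$$E\{W(\Lambda_h-\Lambda_0)^2\}\gtrsim\|h\|^2/k.\tag{A.3}$$

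Rotate the covariates so that $\boldsymbol\beta_0$ points along the first axis, and write $\mathbf z=(z_1,\mathbf z_\perp)$. Describe a pair by $u=e_0(y,\mathbf z)$, $x=k(z_1'-z_1)$, $\mathbf z$ and $\mathbf z'_\perp$, together with $u'=e_0(y',\mathbf z')$ for a source pair. On $\{W=1\}$ these variables lie in a fixed box, and their joint subdensity is $O(1/k)$.

The exchanged residuals are $u-x$ and $u'+x$, and $z_1'=z_1+\kappa x$ with $\kappa=1/k$. So $\Lambda_h$ is a real analytic function of the pair variables, $h$ and $\kappa$ on the whole Euclidean space. Consider the functions
$$\Phi=(\Lambda_{t\dot h}-\Lambda_0)/t,\qquad\|\dot h\|=1,\quad t\ge0,\quad t\dot h\in\mathcal H,\quad\kappa\in[0,1],$$
where $t=0$ means the directional derivative. They form a compact family in the supremum norm on the box.

We check that no $\Phi$ vanishes identically. Let $r=1$ for mixed pairs and $r=2$ for source pairs, and put $\varphi=\ell^{(r)}$. In all the cases considered, $\varphi$ has no nonzero period. Set $\mathbf z'_\perp=\mathbf z_\perp$, differentiate $\Lambda_h$ in $x$ at $x=0$, and then differentiate $r-1$ times in $u$. With $\gamma=1+s$, the result is
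$$(\gamma-\kappa b_1)\gamma^{r-1}\varphi(\gamma u+a+\mathbf b^{\rm T}\mathbf z).\tag{A.4}$$

Suppose first that $\Phi\equiv0$ with $t>0$. Then (A.4) equals $\varphi(u)$ for all $u$ and $\mathbf z$. Since $\varphi$ is not constant, $\mathbf b=0$, and so $\gamma^r\varphi(\gamma u+a)=\varphi(u)$. If $\gamma\ne1$, we may invert the affine map if necessary and assume $\gamma<1$. Iterating the identity then gives $\varphi\equiv0$, which is false. Thus $\gamma=1$ and $a$ is a period of $\varphi$. It follows that $h=0$, a contradiction.

Suppose next that $\Phi\equiv0$ with $t=0$, and write $\dot h=(s,a,\mathbf b)$. Differentiating (A.4) gives
$$(rs-\kappa b_1)\varphi(u)+(su+a+\mathbf b^{\rm T}\mathbf z)\varphi'(u)=0.$$
Again $\mathbf b=0$. If $s\ne0$, then $(su+a)^r\varphi(u)$ is constant and vanishes at $u=-a/s$, which forces $\varphi\equiv0$. Hence $s=0$, and then $a=0$. This contradicts $\|\dot h\|=1$.

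A nonzero real analytic function vanishes only on a Lebesgue null set. By compactness, the volume of $\{|\Phi|\le\tau\}$ within the box therefore tends to zero with $\tau$, uniformly over the family. In view of (A.1) and the bound on the subdensity, there is a constant $\tau>0$ with $\mathrm{pr}(W=1,|\Phi|>\tau)\gtrsim1/k$. This proves (A.3).

**Step 4: fluctuations.** On $\mathcal H$, every derivative of a summand of $U$, up to order $d+3$ in $h$, is bounded by a constant times $W$. By (A.1), its variance is $O(1/k)$. The covariance of two summands that share one subject is $O(1/k^2)$, and disjoint pairs are independent. Hence each such derivative of $G=\bar U-E\bar U$ has variance $O(\epsilon_n^2/k^2)$, where
$$\epsilon_n^2=\frac1{n_0}+\frac{k}{n_1n_2}\quad\text{(mixed pairs)},\qquad\epsilon_n^2=\frac1{n_1}+\frac{k}{n_1^2}\quad\text{(source pairs)}.$$
Sobolev's inequality on $\mathcal H$ states that $\sup|f|^2\lesssim\sum_{|\alpha|\le d+2}\int|\partial^\alpha f|^2$. Applied to $\nabla G$, it gives $E\sup_{\mathcal H}\|\nabla G\|\lesssim\epsilon_n/k$.

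Since $\bar U(\widehat h)\le\bar U(0)$, inequality (A.2) yields
$$\|\widehat h\|^2/k\lesssim G(0)-G(\widehat h)\le\|\widehat h\|\sup_{\mathcal H}\|\nabla G\|.$$
Therefore $E\|\widehat h\|\lesssim\epsilon_n$. For the prescribed choice of pairs, $\epsilon_n^2\lesssim1/N$. ∎

## Appendix B. Technical Lemmas

Fix $\eta\in(0,1/20]$. In this appendix, the constants in $O(\cdot)$ depend only on $g$, while those in $O_\eta(\cdot)$ may also depend on $\eta$.

Call the intervals $[j,j+1)$, $j\in\mathbb Z$, *cells*. For $i=1,2,3$, define the random function
$$\xi_i(x)=\eta\,\omega_{ij}\cos\{\pi\nu_{ij}(x-j)\},\qquad x\in[j,j+1).$$
The $\omega_{ij}$ are uniform signs, $\mathrm{pr}(\nu_{ij}=\nu)=p(\nu)=1/\{(\nu+1)(\nu+2)\}$ for $\nu=0,1,\dots$, and all these variables are independent.

Let $r\le3$. Suppose that $f:\mathbb R^r\to\mathbb R$ has bounded support and extends smoothly to the closure of each product of cells. On each such cube, take the largest absolute value of the derivatives of $f$ of order at most two in each variable. Let $\|f\|_*$ be the sum of these values over the cubes.

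**Lemma B.1.** *There is a random variable $\Gamma(f)$, linear in $f$, such that*
$$E\{\Gamma(f)\xi_1(x_1)\cdots\xi_r(x_r)\}=f(x_1,\dots,x_r),\qquad|\Gamma(f)|=O_\eta(\|f\|_*).$$
*It depends only on the variables $(\omega_{ij},\nu_{ij})$ with $i\le r$ in the cells that meet the coordinate projections of the support of $f$. It changes sign when any one of $\xi_1,\dots,\xi_r$ does.*

*Proof.* On the cube indexed by $\mathbf j$, expand $f$ in a cosine series with coefficients $a_{\mathbf j}(\nu_1,\dots,\nu_r)$. Two integrations by parts in each variable bound these coefficients by a constant times $\prod_i(\nu_i+1)^{-2}$ times the contribution of the cube to $\|f\|_*$. In particular, the series converges absolutely to $f$. Put
$$\Gamma(f)=\sum_{\mathbf j}a_{\mathbf j}(\nu_{1j_1},\dots,\nu_{rj_r})\prod_{i=1}^r\frac{\omega_{ij_i}}{\eta\,p(\nu_{ij_i})}.$$
In the stated expectation, averaging over the signs selects the cube containing $(x_1,\dots,x_r)$. Averaging over the frequencies then sums the series. The other claims follow from the formula. ∎

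Given bounded functions $w>0$ and $q\ge0$, let $\Pi(\delta,w,q)$ denote the following uncensored model. The parameters are $\mu=\delta$, $\boldsymbol\beta=(K,0,\dots,0)^{\rm T}$ and $\sigma=1$. The index $v=Kz_1$ has target density proportional to $q$ on $[0,K]$, and the density ratio is proportional to $w$. The other covariates are independent and uniform, and can be ignored. The source density of $(y,v)$ is proportional to $w(y)q(v)g(y-v-\delta)$.

We shall use random functions $q$ and $w_\delta$, $|\delta|\le\delta_0$, that lie within $2\eta$ of one. To avoid their normalizing constants, we pass to an experiment based on rejection sampling. By unimodality of $g$,
$$\bar g(u)=\frac{\max_{|\delta|\le\delta_0}g(u-\delta)}{1+2\delta_0\max g}$$
is a density. Put $r_\delta(u)=g(u-\delta)/\bar g(u)$, which is at most $2$ for small $\delta_0$. The *proposal experiment* consists of the following draws, which are independent given the random functions.

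- There are $m_1$ source proposals $(y,v)$. Here $v$ is uniform on $[0,K]$, and $u=y-v$ is independent of $v$ with density $\bar g$. Each is accepted with probability $\eta\,r_\delta(u)w_\delta(y)q(v)$.
- There are $m_2$ target proposals $v$, uniform on $[0,K]$. Each is accepted with probability $\eta\,q(v)$.

The proposals and their acceptance indicators are observed. The random functions are not.

Given the random functions, the accepted proposals are independent source and target observations from $\Pi(\delta,w_\delta,q)$. Each proposal has overall acceptance probability at least $\eta(1-4\eta)$. By extending the two sequences indefinitely, we obtain exact samples of sizes $n_1$ and $n_2$. These samples are functions of the proposal experiment unless too few of its proposals are accepted.

**Lemma B.2.** *There is $c_\eta>0$ with the following property. Suppose that $m_1\ge1$,*
$$\rho=(m_1+m_2)/K\le c_\eta,\qquad 0<\delta_0\le c_\eta\{\log(1/\rho)\}^{-21}.$$
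*Then $q$ and $w_\delta$ can be chosen within $2\eta$ of one so that, for $|\delta|\le\delta_0$, the Fisher information of the proposal experiment satisfies*
$$\mathcal I(\delta)\le\frac{\eta^2m_1}{K}\left\{m_2I_1+\frac{m_1}{2}I_2+O(\eta)(m_1+m_2)\right\}.$$
*Given the proposals, the probability of each acceptance pattern is positive and continuously differentiable in $\delta$.*

*Proof.* **Step 1: the construction.** Put $c_1=e^{c_0}$ and $L=4c_1^2\log(1/\rho)$. Define
$$\chi(y,v)=I\{\Psi(\lfloor y\rfloor-\lfloor v\rfloor)\le L\}.$$
Call a source proposal *regular* if $\chi(y,v)=1$, and call every target proposal regular. If $\chi(y,v)=1$, then $|u|$ and $\Psi(u)$ are $O(L)$. Otherwise $\Psi(u)>L/c_1$. Since $\bar g=O(e^{-\Psi/c_1})$,
$$E\{\Psi(u)^2I(\Psi(u)>L/c_1)\}=O\{e^{-L/(2c_1^2)}\}=O(\rho^2).\tag{B.1}$$

Let $G(y,v)=g(y-v)\chi(y,v)$ and $D_1(y,v)=\ell'(y-v)\chi(y,v)$. Define
$$D_2(y;v,v')=\frac{G(y,v)D_1(y,v)+G(y,v')D_1(y,v')}{G(y,v)+G(y,v')},$$
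with $0/0=0$. With $G_+=G(y,v)G(y',v')$ and $G_-=G(y,v')G(y',v)$, define
$$D_3(y,y';v,v')=\frac{G_+\{D_1(y,v)+D_1(y',v')\}+G_-\{D_1(y,v')+D_1(y',v)\}}{G_++G_-}.$$
Thus $D_2$ and $D_3$ are averages over the two assignments within a pair. Now set
$$
\begin{aligned}
f_{1,\delta}(y;v)&=\{g(y-v)/g(y-v-\delta)-1\}\chi(y,v),\\
f_2(y;v,v')&=\tfrac12\{D_2(y;v,v')-D_1(y,v)-D_1(y,v')\},\\
f_3(y;v,v',y')&=\tfrac14\{D_3(y,y';v,v')-D_2(y;v,v')-D_2(y';v,v')\}\,I(G_++G_->0).
\end{aligned}
$$
Both $f_2$ and $f_3$ are symmetric in $(v,v')$, and $f_3$ is symmetric in $(y,y')$.

The function $f_2$ vanishes unless $\chi(y,v)=\chi(y,v')=1$. The function $f_3$ vanishes when the sets $\{\chi(y,\cdot)=1\}$ and $\{\chi(y',\cdot)=1\}$ are disjoint, and also when $v$ or $v'$ lies outside their union. So, for fixed $y$, all three functions are supported within distance $O(L)$ of $y$ in each variable.

On each product of cells the indicators are constant. The weights in $D_2$ and $D_3$ are then either constant or logistic functions of a sum of terms $\pm\ell$. By (3.1), all derivatives of $f_2$ and $f_3$ of total order at most six are $O(L^7)$. At most $O(L^3)$ cubes are involved, so both norms $\|\cdot\|_*$ are $O(L^{10})$. Also $f_{1,0}=0$ and $\partial_\delta f_{1,\delta}|_{\delta=0}=D_1$, with $\|D_1(y,\cdot)\|_*=O(L^2)$ and $\|\partial_\delta^2f_{1,\delta}(y;\cdot)\|_*=O(L^3)$.

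We take
$$
\begin{aligned}
q(v)&=1+\xi_1(v)+\xi_2(v),\\
w_\delta(y)&=1+\xi_3(y)+\Gamma\{f_{1,\delta}(y;\cdot)\}+\delta\,\Gamma\{f_2(y;\cdot)\}+\delta\,\Gamma\{f_3(y;\cdot)\}.
\end{aligned}
$$
Let a dot denote differentiation in $\delta$, and put $F=\dot w_0$. Lemma B.1 gives, uniformly in $y$,
$$|F|=O_\eta(L^{10}),\qquad|w_\delta-w_0|+|\dot w_\delta-F|=O_\eta(\delta_0L^{10}).\tag{B.2}$$
For small $c_\eta$, both $q$ and $w_\delta$ are within $2\eta$ of one, and all acceptance probabilities lie in $(0,1/2]$. The last assertion of the lemma follows.

The parity statement in Lemma B.1 makes the mixed moments explicit:
$$E\{w_\delta(y)q(v)\}=1+f_{1,\delta}(y;v),\tag{B.3}$$
$$E\{F(y)q(v)q(v')\}=D_1(y,v)+D_1(y,v')+2f_2=D_2(y;v,v').\tag{B.4}$$
Likewise $E\{F(y)\xi_3(y')q(v)q(v')\}=2f_3$. Hence, whenever $G_+>0$,
$$E[\{F(y)w_0(y')+w_0(y)F(y')\}q(v)q(v')]=D_3(y,y';v,v').\tag{B.5}$$

**Step 2: decomposition.** The *footprint* of a target proposal is the cell of $v$. The footprint of a source proposal is the cell of $v$ together with all cells within distance $c_2L$ of $y$. We choose the constant $c_2$ so that every acceptance probability depends only on the random variables in the corresponding footprint.

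Link two proposals if their footprints meet. Given all proposals, the acceptance indicators in different connected components are independent. The law of the proposals is free of $\delta$. Therefore $\mathcal I(\delta)$ is the expected sum of the conditional informations of the components.

A new proposal is linked to a given one with probability $O(L/K)$. This remains true conditionally on the residual of the new proposal, because its $v$ is uniform.

A component without source proposals has no information. Nor does a single regular source proposal, since by (B.3) its acceptance probability is $\eta g(u)/\bar g(u)$ for every $\delta$.

**Step 3: exceptional components.** Call a component exceptional if it has at least three proposals or contains an irregular one. Revealing the variables $(\omega_{ij},\nu_{ij})$, whose law is free of $\delta$, can only increase the information. Once they are revealed, the acceptance indicators are independent. A target proposal then contributes nothing, and a source proposal contributes at most
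$$\{|\ell'(u-\delta)|+|\dot w_\delta(y)/w_\delta(y)|\}^2=O_\eta\{\Psi(u)^2+L^{20}\}.$$

By (B.1), the irregular proposals contribute $O_\eta(m_1\rho^2L^{20})$ in expectation. A regular source proposal in an exceptional component either belongs to a connected triple or is linked to an irregular proposal. These events have probabilities $O(\rho^2L^2)$ and $O(\rho^3L)$. The total from exceptional components is thus $O_\eta(m_1\rho^2L^{22})$. For small $c_\eta$, this is at most $\eta^3m_1\rho$.

**Step 4: regular pairs.** It remains to treat components of two regular proposals, at least one from the source. Their acceptance indicators form a $2\times2$ table whose margins are free of $\delta$.

Write $\eta^2P(\delta)$ for the probability that both are accepted. The four entries of the table have derivatives $\pm\eta^2\dot P$. For a regular source proposal,
$$r_\delta=1+O(\delta_0L),\qquad\dot r_\delta=-D_1(y,v)+O(\delta_0L^2).\tag{B.6}$$
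Given the random functions, each acceptance probability is therefore $\eta\{1+O(\eta)\}$ and at least $\eta/2$. The reciprocals of the four entries sum to $\eta^{-2}\{1+O(\eta)\}$. So the information in the table is
$$\eta^2\{1+O(\eta)\}\dot P^2.\tag{B.7}$$

For a source and a target proposal, $P=r_\delta(u)E\{w_\delta(y)q(v)q(v')\}$. Equations (B.2), (B.4) and (B.6) give
$$\dot P=D_2-D_1(y,v)E\{q(v)q(v')\}+O_\eta(\delta_0L^{20}).$$
For two source proposals, $P=r_\delta(u)r_\delta(u')E\{w_\delta(y)w_\delta(y')q(v)q(v')\}$. Using (B.5) in place of (B.4),
$$\dot P=D_3-\{D_1(y,v)+D_1(y',v')\}E\{w_0(y)w_0(y')q(v)q(v')\}+O_\eta(\delta_0L^{20}).$$
The expectations in these two displays are always $1+O(\eta^2)$. They equal one unless $v,v'$ share a cell or $y,y'$ share a cell. Given the residuals, that event has probability $O(1/K)$.

Put $x=v'-v$. The difference $D_2-D_1(y,v)$ equals $\psi_1$ if $\chi(y,v')=1$, and is zero otherwise. Similarly, $D_3-D_1(y,v)-D_1(y',v')$ equals $\psi_2$ if $G_->0$, and is zero otherwise.

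The density of $x$ is at most $1/K$, and $\bar g\le\{1+O(\eta)\}g$ at regular proposals. Minkowski's inequality now gives, for the two types $r=1,2$,
$$
K\,E\{\dot P^2I(\text{regular and linked})\}\le\{1+O(\eta)\}\left\{I_r^{1/2}+O(\eta^2)+O_\eta(\delta_0L^{41/2})\right\}^2.
$$
For small $c_\eta$, the right side is at most $I_r+O(\eta)$. There are $m_1m_2$ pairs of the first type and at most $m_1^2/2$ of the second. Summing (B.7) over them and adding Step 3 proves the lemma. ∎

## Appendix C. Proof of Theorem 3.2

The survival functions for $\mu=0$ and $\mu=\delta\le1$, with $\sigma=1$ and the same $\boldsymbol\beta$, are at distance $\gtrsim\delta$. By Le Cam's two-point bound, $\mathcal R\gtrsim\delta$ if there are two priors on $\mathcal M(K,M)$, with these parameter values, whose data distributions are within $1/2$ in total variation. We fix $\eta$ small enough, depending on $M$, that all the models below satisfy A2 and A3 after normalization.

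**Part (a).** Comparing $\Pi(0,1,1)$ with $\Pi(cn_1^{-1/2},1,1)$ for a small constant $c$ gives $\mathcal R\gtrsim n_1^{-1/2}$, because $g$ has finite Fisher information. This settles the case $K\le c_3n$ for any constant $c_3$.

Let $K>c_3n$. Apply Lemma B.2 with $K'=\min(K,c_3n_1n)$ in place of $K$, and with $m_j=\lceil c_4n_j/\eta\rceil$. By Chebyshev's inequality, a large absolute constant $c_4$ ensures enough acceptances with probability at least $0.99$. A large $c_3$ then gives $\rho\le c_\eta$. Moreover, $\log(1/\rho)\lesssim\lambda$ and
$$\sup_\delta\mathcal I(\delta)\lesssim n_1n/K'\lesssim\max(N_1,1).$$

Take $\delta_0=c\min(N_1^{-1/2},\lambda^{-21})$. For small $c$, the proposal experiments at $0$ and $\delta_0$ have total variation distance at most $\frac12\int_0^{\delta_0}\mathcal I(\delta)^{1/2}d\delta\le1/4$. The two data distributions are then within $1/4+0.02$, so $\mathcal R\gtrsim\delta_0$.

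**Part (b).** We use the Gaussian identity $g(u-\delta)=g(u)e^{\delta u-\delta^2/2}$. Let $L=c_5\lambda^{1/2}$ for a large constant $c_5$. Split $[0,K]$ into $B=\max\{1,\lfloor\eta K/(2L)\rfloor\}$ blocks of length $H=K/B$, with midpoints $a_0,\dots,a_{B-1}$. Then $1\le H\lesssim\min(K,L)$.

Delete all points within distance $L$ of a boundary between two blocks. The remaining set $\mathcal V$ has length at least $(1-\eta)K$. For $0<\delta\le c/L$, put
$$\Gamma_j=\Gamma\big[x\mapsto\{e^{-\delta(Hx-a_j)}-1\}I(\lfloor x\rfloor=j)\big],$$
so that $|\Gamma_j|\lesssim\delta H$. For $v\in\mathcal V$ in block $j$, define
$$q_0(v)=1+\xi_1(v/H),\qquad q_1(v)=(1+\Gamma_j)e^{\delta(v-a_j)}q_0(v).$$
Set both functions to zero outside $\mathcal V$. By Lemma B.1,
$$Eq_0(v)=Eq_1(v)=1,\qquad|q_1(v)-q_0(v)|\lesssim\delta H\qquad(v\in\mathcal V).\tag{C.1}$$

Extend the first and last blocks outward by $L$. For $y$ in block $j$, put
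$$w_1(y)=e^{-\delta(y-a_j)+\delta^2/2}/(1+\Gamma_j),$$
and put $w_1=1$ elsewhere. For small $c$, $w_1$ is within $2\eta$ of one, and so is $q_1$ on $\mathcal V$. We compare $\Pi(0,1,q_0)$ with $\Pi(\delta,w_1,q_1)$.

If $v\in\mathcal V$ and $|y-v|<L$, then $y$ and $v$ lie in the same block, and
$$w_1(y)q_1(v)g(y-v-\delta)=q_0(v)g(y-v).$$
For every realization, the two source laws are therefore within $O\{e^{-(L-1)^2/2}\}\le0.01/n_1$ in total variation. At a total cost of $0.01$, we may use the source law of $\Pi(0,1,q_0)$ under both hypotheses.

Generate the data from $O(n_1)$ source and $O(n_2)$ target proposals, with $v$ uniform on $\mathcal V$ and $y-v\sim g$. Accept source proposals with probability $q_0(v)/2$. Under hypothesis $i$, accept target proposals with probability $q_i(v)/2$. As before, enough are accepted with probability at least $0.99$.

Given the proposals, the blocks are independent. The acceptance indicators in a block have the same law under both hypotheses if the block has no target proposal. By (C.1), this is also true if it has only one proposal. In every other block, joint convexity and subadditivity bound the squared Hellinger distance by $O(\delta^2H^2)$ times the number of target proposals.

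A given target proposal shares its block with probability $O\{\min(1,nH/K)\}$. The squared Hellinger distance between the two experiments is thus
$$\lesssim\delta^2H^2n_2\min(1,nH/K)\le\delta^2H^3N_2.$$
The choice $\delta=c\min(H^{-3/2}N_2^{-1/2},1/L)$ with small $c$ makes the total variation distance of the data distributions at most $1/2$. ∎

## Appendix D. Proof of Theorem 3.3

The assumptions give $J\asymp N_1=n_1n/K\to\infty$, and hence $n_1\to\infty$.

**Part (a).** Fix $\eta\le1/20$ with $(1+2\eta)/(1-2\eta)\le M$. Take
$$m_1=\left\lceil\frac{(1+6\eta)n_1}{\eta}\right\rceil,\qquad m_2=\left\lceil\frac{(1+6\eta)(n_2+\eta n)}{\eta}\right\rceil,\qquad\delta_0^2=\frac{A}{4J}.$$
Since $(1+6\eta)(1-4\eta)>1$, the probability of too few acceptances tends to zero uniformly. The loss is bounded, so it suffices to bound the risk in the proposal experiment.

We have $\rho\to0$ and, eventually, $1/\rho\le K/n\le n_1$. Also $\delta_0\lambda^{21}\to0$. Lemma B.2 therefore applies and gives $\sup_\delta\mathcal I(\delta)\le J+O(\eta)N_1$ for all large $n$.

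Projecting an estimator onto $[-\delta_0,\delta_0]$ does not increase its loss for $|\delta|\le\delta_0$. After projection, the truncation at $A$ is inactive. Give $\delta$ the prior density $\delta_0^{-1}\cos^2\{\pi\delta/(2\delta_0)\}$ on this interval.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the information of the prior, which here is $\pi^2/\delta_0^2$. Apply it conditionally on the proposals, and then use Jensen's inequality. The Bayes risk is at least
$$\frac{J}{J+O(\eta)N_1+4\pi^2J/A}.$$
Letting $\eta\to0$ after $n\to\infty$ proves (a).

**Part (b).** Take $M\le2$ and $R$ large, and consider any sequence of populations in $\mathcal M_0(K,M)$. Constants may now depend on $R$. Steps 2–4 of Appendix A apply with the nonrandom preliminary value $\mu=0$. They give
$$EU(\mu)-EU(\mu_0)\gtrsim N_1(\mu-\mu_0)^2.$$
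They also show that each derivative of $U$ up to order three has mean $O(N_1)$ and variance $O(N_1+n_1n^2/K^2)=O(N_1)$. As in Step 4, $\widehat\mu_R-\mu_0=O_p(N_1^{-1/2})$ and $\sup_\mu|U''-EU''|=O_p(N_1^{1/2})$.

Put $J_0=\sum_{\text{pairs}}E(W\psi_r^2)$, where $r$ is the type of the pair. The score and information identities for the conditional law in Lemma 3.1 give
$$EU'(\mu_0)=0,\qquad EU''(\mu_0)=J_0,\qquad\mathrm{var}\{U'(\mu_0)\}=J_0+O(n_1n^2/K^2).$$
The curvature bound implies $J_0\gtrsim N_1$, so the last remainder is $o(J_0)$. A Taylor expansion yields $\widehat\mu_R-\mu_0=-U'(\mu_0)/J_0+o_p(N_1^{-1/2})$. Because $t\mapsto\min(t^2,A)$ is bounded and Lipschitz,
$$E\min\{J(\widehat\mu_R-\mu_0)^2,A\}\le J/J_0+o(1).\tag{D.1}$$

It remains to compare $J_0$ with $J$. First take uniform covariates, no shift and no censoring. Then $x$ has density $(1-|x|/K)_+/K$, and $W=1$ whenever all true residuals are at most $R-1$ in absolute value. Given $\epsilon'>0$, we can therefore choose $R$ so that $KE(W\psi_r^2)\ge I_r-\epsilon'$ for all large $K$.

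For a general member of the class, consider the uncensored source subdensity relative to this reference model. It is at most $M^2$ and has integral at least $1/M$, so its $L_1$ distance from one is $O(M-1)$. The same is true of $q_{\mathbf Z}$. The scores are bounded on $\{W=1\}$. By the upper bound in (A.1), $KE(W\psi_r^2)$ therefore differs from its reference value by $O(M-1)$.

Choosing first $R$ large and then $M$ close to one gives $\limsup J/J_0\le1+\epsilon$. With (D.1), this proves (b). ∎

## Appendix E. Proof of Proposition 3.1

Write $e_i=e_{\boldsymbol\theta}(Y_i,\mathbf Z_i)$ and $e_{ij}=e_{\boldsymbol\theta}(Y_i,\mathbf Z_j')$. With $p_{ij}=g(e_{ij})/\sum_lg(e_{il})$,
$$-\sigma\frac{\partial\mathcal L_n}{\partial\sigma}=\frac1{n_1}\sum_ie_i\ell'(e_i)+\frac1{n_1}\sum_i\sum_jp_{ij}\{-e_{ij}\ell'(e_{ij})\}.$$
Use the coordinates $h$ of Appendix A, and restrict to $\|h\|\le c'\le1/2$.

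By (3.1), $\sup_h|e_i\ell'(e_i)|\lesssim\Psi(\varepsilon_i)^2e^{c_0c'|\varepsilon_i|}$. This is integrable for small $c'$. The first average is therefore $O_p(1)$, uniformly in $h$.

Concavity and (3.1) give $-u\ell'(u)\ge\ell(0)-\ell(u)\ge|u|/c_0-\Psi(0)$. Hence the second average is at least
$$\frac1{2c_0n_1}\sum_i\min_j|Y_i-KZ'_{j1}|-O(1),$$
uniformly in $h$. The density of $Y_i$ is at most $1/K$. For every fixed $t$, each minimum is thus below $t$ with probability at most $2tn_2/K\to0$. By Markov's inequality, the last display tends to infinity in probability.

With probability tending to one, there is consequently no stationary point with $\|h\|\le c'$. The error distribution function is continuous and strictly increasing, so $\|S_{\boldsymbol\theta}-S_{\boldsymbol\theta_0}\|_\infty\le c$ implies $\|h\|\le c'$ when $c$ is small enough. ∎
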